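\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Th}{\mathcal T_h}
\newcommand{\Z}{\bm Z}
\newcommand{\Zh}{\bm Z_h}
\newcommand{\Uh}{\bm U_h}
\newcommand{\vh}{\bm v_h}
\newcommand{\wh}{\bm w_h}
\newcommand{\dt}{\widetilde{\bm d}}
\newcommand{\vbar}{\overline{\bm v}}
\newcommand{\Tbar}{\overline T}
\newcommand{\qbar}{\overline q}
\newcommand{\pbar}{\overline p}
\newcommand{\Cbar}{\overline C}
\newcommand{\Mres}{\mathcal M_{\mathrm{res}}}
\newcommand{\norm}[2][]{\lVert #2\rVert_{#1}}
\newcommand{\tnorm}[1]{\lVert #1\rVert_{V,h}}

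\title{A Short Error Analysis of a Divergence-Free Finite Element
Method for Convection-Cooling Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a shorter proof of the main theorem of Wang and Zhou on the
$P_1^c\oplus RT_0-P_0$ discretization of a stationary convection-cooling
control problem. The hypotheses are theirs: a convex polygon or
polyhedron, a square-integrable heat source, shape-regular meshes, and a
stationary control that satisfies a second-order sufficient condition. On
all sufficiently fine meshes, the discrete cost is strongly convex on a
ball of fixed radius around the interpolated control and has exactly one
minimizer there. The associated control, state, adjoint and pressure
converge at first order, with the same dependence on the parameters as in
the original theorem. The proof expands the discrete cost exactly between
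two controls and compares the remainder with the continuous second
derivative in the direction of the Stokes projection of their difference.
This one estimate replaces a discrete compactness lemma, a limit argument
by contradiction, and a Lipschitz bound for the discrete second
derivative. No auxiliary discrete problems are needed.
\end{abstract}

\noindent\textbf{Key words.} bilinear control, convection-cooling,
nonconforming finite elements, Stokes projection, local strong convexity

\smallskip
\noindent\textbf{MSC codes.} 49M25, 65N15, 65N30, 49K20

\section{Introduction}

When a heated region is cooled by stirring, the quantity to be designed is
an incompressible flow. The flow multiplies the temperature gradient in
the heat balance, so even a quadratic objective leads to a nonconvex
problem. An error analysis must therefore show that a given local
minimizer survives discretization before it can give a rate. We study
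this question for the model
\begin{equation}\label{eq:problem}
\begin{gathered}
 \min_{\bm v\in[H_0^1(\Omega)]^d,\ \nabla\cdot\bm v=0}\quad
 \frac12\norm[0]{T-\langle T\rangle}^2+\frac\gamma2\norm[0]{\nabla\bm v}^2,\\
 -\kappa\Delta T+\bm v\cdot\nabla T=f\ \text{ in }\Omega,
 \qquad T=0\ \text{ on }\partial\Omega,
\end{gathered}
\end{equation}
where $\kappa,\gamma>0$ and $\langle T\rangle$ is the mean temperature.

Kr\"oner and Vexler~\cite{KV} proved finite element error estimates for
elliptic problems with a controlled reaction coefficient. Casas and
Tr\"oltzsch~\cite{CT} gave an abstract error theorem for smooth nonconvex
problems. He, Hu, and Mu~\cite{HHM} obtained existence and first- and
second-order conditions for \eqref{eq:problem}. Wang and Zhou~\cite{WZ}
discretized the velocity by the exactly divergence-free, nonconforming
element of Li and Rui~\cite{LR}. On convex polygons and polyhedra, under a
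second-order sufficient condition, they proved existence, local uniqueness
and first-order convergence of discrete minimizers on fine meshes
\cite[Theorem~3.19, Proposition~3.20, Corollary~3.21]{WZ}. We know of no
other proof of this result.

The main difficulty is that discrete velocities are not in $H^1$, so the
second-order condition cannot be applied to them. In~\cite{WZ} this is
overcome in three stages. A compactness lemma extracts limits of discrete
directions. An argument by contradiction, which passes to the limit in the
linearized states, gives coercivity of the discrete second derivative at
one point. A Lipschitz estimate for that derivative then extends
coercivity to a ball. The rate comes from four more lemmas, built on
auxiliary discrete problems.

We prove the same result under the same hypotheses. The argument is simpler
in three respects.

\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.4em]
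\item \textbf{A projection replaces the limit argument.}
The Stokes projection of a discrete direction is admissible in the
second-order condition. It has no more energy than the direction and
differs from it by $O(h)$ in $L^2$ (Lemma~\ref{lem:proj}). This suffices
because the nonconvex part of the cost contains no derivative of the
velocity.

\item \textbf{An exact expansion replaces the discrete second derivative.}
Bilinearity gives a closed formula for the first-order Taylor remainder
(Lemma~\ref{lem:expansion}). One estimate of this remainder proves strong
convexity on the whole ball (Lemma~\ref{lem:convex}). It also shows that
discretization lowers the convexity bound by at most $O(h)$.

\item \textbf{One comparison replaces the auxiliary problems.}
A single Galerkin estimate (Lemma~\ref{lem:compare}) handles the state,
the adjoint and the state increment. A single residual bound
(Lemma~\ref{lem:errors}) gives both the control and the pressure errors.
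\end{enumerate}

The individual tools are known. The exact expansion is a stationary
version of one used by Aronna, Bonnans, and Kr\"oner
\cite[Proposition~3.1]{ABK} for bilinear evolution equations. A duality
estimate for the Stokes projection of discrete velocities appears, for
other elements, in Linke, Merdon, and Neilan~\cite[Section~5]{LMN}. The
use of duality to control an indefinite lower-order term goes back to
Schatz~\cite{Schatz}. From~\cite{WZ} we keep the localization around the
interpolated control, the use of the gradient residual there, and the
convex combination in \eqref{eq:combination}. Our contribution is to
combine the expansion and the projection into a direct proof.

The outside results we use are Poisson and Stokes regularity on convex
domains, textbook finite element estimates, and basic properties of the
Li--Rui spaces. They concern only linear problems and are stated where
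they enter. No result of~\cite{WZ} is assumed.

Section~\ref{sec:cont} contains the expansion and the continuous
optimality conditions. Section~\ref{sec:disc} describes the method and
proves the theorem. For computations with the method we refer
to~\cite{WZ}.

\section{The continuous control problem}\label{sec:cont}

Throughout, $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded convex
polygon or polyhedron and $f\in L^2(\Omega)$. We write $\norm[0]{\cdot}$
for the $L^2$ norm, $\norm[1]{\cdot}=\norm[0]{\nabla\,\cdot\,}$ for the
norm of $H_0^1$, $\norm[-1]{\cdot}$ for its dual norm, and $|\cdot|_k$ for
the $H^k$ seminorm. Both the $L^2$ product and the duality pairing are
written $(\cdot,\cdot)$. The map $D\phi=\phi-\langle\phi\rangle$ is the
orthogonal projection of $L^2(\Omega)$ onto the mean-zero subspace
$L_0^2(\Omega)$. Constants $C$ depend only on $\Omega$ and, in
Section~\ref{sec:disc}, on the shape regularity and on $c_R,C_R$ in
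\eqref{eq:aR}.

Let
\[
 \bm W=\{\bm v\in[L^4(\Omega)]^d:\nabla\cdot\bm v=0\},\qquad
 \Z=\bm W\cap[H_0^1(\Omega)]^d,
\]
and set
\[
 c(\bm v;\eta,\phi)=(\bm v\cdot\nabla\eta,\phi),\qquad
 A(\bm v;\eta,\phi)=\kappa(\nabla\eta,\nabla\phi)+c(\bm v;\eta,\phi).
\]
For $\bm v\in[L^4(\Omega)]^d$ and $\eta,\phi\in H_0^1(\Omega)$, H\"older's
inequality and $H_0^1\hookrightarrow L^4$ give
\begin{equation}\label{eq:c}
 |c(\bm v;\eta,\phi)|\le C\norm[L^4]{\bm v}\norm[1]{\eta}\norm[1]{\phi}.
\end{equation}
If $\bm v\in\bm W$, then $c(\bm v;\eta,\phi)=-c(\bm v;\phi,\eta)$. For
$\eta,\phi\in C_c^\infty(\Omega)$ this says
$(\bm v,\nabla(\eta\phi))=0$, and the general case follows by density.
Hence
\[
 A(\bm v;\phi,\phi)=\kappa\norm[1]{\phi}^2,\qquad
 A(\bm v;\eta,\phi)=A(-\bm v;\phi,\eta).
\]

To treat the continuous and discrete equations together, let $X$ be a
closed subspace of $H_0^1(\Omega)$. For $\bm v\in\bm W$ and
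$g\in H^{-1}(\Omega)$, the Lax--Milgram theorem gives a unique
$G_X(\bm v)g\in X$ with
\begin{equation}\label{eq:G}
 A(\bm v;G_X(\bm v)g,\phi)=(g,\phi)\quad\forall\phi\in X,
 \qquad\text{and}\qquad
 \norm[1]{G_X(\bm v)g}\le\kappa^{-1}\norm[-1]{g}.
\end{equation}
The state, the adjoint and the tracking term are
\[
 T_X(\bm v)=G_X(\bm v)f,\qquad
 q_X(\bm v)=G_X(-\bm v)DT_X(\bm v),\qquad
 F_X(\bm v)=\tfrac12\norm[0]{DT_X(\bm v)}^2 .
\]
They are smooth on $\bm W$, since $G_X(\bm v)$ is obtained by inverting an
operator that is affine in $\bm v$. We drop the subscript when
$X=H_0^1(\Omega)$. Problem \eqref{eq:problem} is then the minimization of
$j(\bm v)=F(\bm v)+\frac\gamma2\norm[1]{\bm v}^2$ over $\Z$. Finally, put
\[
 R(\bm d,y,q)=\norm[0]{Dy}^2+2c(\bm d;q,y).
\]

\begin{lemma}[Exact expansion]\label{lem:expansion}
Let $\bm v,\bm d\in\bm W$, $T=T_X(\bm v)$ and $q=q_X(\bm v)$. Then
\begin{equation}\label{eq:expansion}
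 F_X(\bm v+\bm d)=F_X(\bm v)-c(\bm d;T,q)+\tfrac12R(\bm d,y,q),
 \qquad y=-G_X(\bm v+\bm d)(\bm d\cdot\nabla T).
\end{equation}
\end{lemma}

\begin{proof}
Let $y=T_X(\bm v+\bm d)-T$. The two state equations give
$A(\bm v+\bm d;y,\phi)=-c(\bm d;T,\phi)$ for $\phi\in X$, which is the
stated formula for $y$. The adjoint equation and the choice $\phi=q$ give
\[
 (DT,y)=A(\bm v;y,q)=-c(\bm d;T,q)-c(\bm d;y,q)
       =-c(\bm d;T,q)+c(\bm d;q,y).
\]
Insert this into
$F_X(\bm v+\bm d)-F_X(\bm v)=(DT,y)+\frac12\norm[0]{Dy}^2$.
\end{proof}

Replacing $\bm d$ by $t\bm d$ and letting $t\to0$, we read off the
derivative formulas of~\cite{HHM}:
\begin{equation}\label{eq:derivatives}
\begin{gathered}
 F_X'(\bm v)\bm d=-c(\bm d;T,q),\\
 F_X''(\bm v)[\bm d,\bm d]=R(\bm d,z,q),\qquad
 z=-G_X(\bm v)(\bm d\cdot\nabla T).
\end{gathered}
\end{equation}

\begin{assumption}[Second-order sufficient condition]\label{ass:ssc}
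The control $\vbar\in\Z$ satisfies $j'(\vbar)=0$ and, for some $\delta>0$,
\[
 j''(\vbar)[\bm d,\bm d]\ge\delta\norm[1]{\bm d}^2
 \qquad\forall\bm d\in\Z .
\]
\end{assumption}

We fix such a control for the rest of the paper and set
\[
 \Tbar=T(\vbar),\qquad \qbar=q(\vbar),\qquad
 m=\min\{\delta,\gamma\},\qquad M=1+\kappa^{-1}\norm[1]{\vbar}.
\]
Constants $\Cbar$ may also depend on $\kappa,\gamma,\delta,f$ and $\vbar$,
but never on the mesh size.

We use two classical facts about convex polygons and polyhedra. First,
$-\Delta:H^2\cap H_0^1\to L^2$ is an isomorphism
\cite[Theorem~3.2.1.2]{Grisvard}. Second, for
$\bm g\in[L^2(\Omega)]^d$, the weak solution
$(\bm u,\pi)\in\Z\times L_0^2(\Omega)$ of the Stokes problem lies in
$[H^2(\Omega)]^d\times H^1(\Omega)$ and satisfies \cite{KO,Dauge}
\begin{equation}\label{eq:stokes}
 -\Delta\bm u+\nabla\pi=\bm g,\qquad |\bm u|_2+|\pi|_1\le C\norm[0]{\bm g}.
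\end{equation}

\begin{lemma}[Regularity]\label{lem:reg}
The operators $G(\pm\vbar)$ are bounded from $L^2(\Omega)$ to
$H^2(\Omega)$. The functions $\Tbar,\qbar,\vbar$ are in $H^2$, and there
is a unique $\pbar\in H^1(\Omega)\cap L_0^2(\Omega)$ with
\begin{equation}\label{eq:control}
 -\gamma\Delta\vbar+\nabla\pbar=\qbar\nabla\Tbar .
\end{equation}
\end{lemma}

\begin{proof}
Since $\vbar\in L^4$ and $H^2$ embeds compactly in $W^{1,4}$, the
operators $-\kappa\Delta\pm\vbar\cdot\nabla:H^2\cap H_0^1\to L^2$ are
compact perturbations of an isomorphism. They are injective by coercivity,
so they are isomorphisms. Thus $\Tbar,\qbar\in H^2$ and
$\qbar\nabla\Tbar\in L^2$. By \eqref{eq:derivatives}, $j'(\vbar)=0$ says
that $\gamma\vbar$ is the weak Stokes velocity for the force
$\qbar\nabla\Tbar$. Now apply \eqref{eq:stokes}.
\end{proof}

\section{Discretization and error analysis}\label{sec:disc}

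Let $\Th$ belong to a shape-regular family of conforming simplicial meshes
of $\Omega$, with element diameters $h_K$ and $h=\max_Kh_K$. Let
$S_h\subset H_0^1(\Omega)$ be the continuous piecewise linear functions,
$Q_h\subset L_0^2(\Omega)$ the piecewise constants, and $RT_{0,h}^0$ the
lowest-order Raviart--Thomas space with zero normal trace on
$\partial\Omega$. The velocity space of Li and Rui is
\[
 \Uh=[S_h]^d\oplus RT_{0,h}^0\ \subset\
 \bm V=[H_0^1(\Omega)]^d\oplus RT_{0,h}^0 .
\]
These sums are direct \cite[Lemma~1 and Remark~1]{LR}, and we write
$\bm w=\bm w^1+\bm w^R$ accordingly. On $\bm V$ define
\[
 a_h(\bm u,\bm w)=(\nabla\bm u^1,\nabla\bm w^1)+a_R(\bm u^R,\bm w^R),
 \quad \tnorm{\bm w}^2=a_h(\bm w,\bm w),
 \quad b(\bm w,\chi)=(\nabla\cdot\bm w,\chi).
\]
Here $a_R$ is any symmetric bilinear form on $RT_{0,h}^0$ such that, with
fixed $c_R,C_R>0$,
\begin{equation}\label{eq:aR}
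 c_R\sum_{K}h_K^{-2}\norm[0,K]{\bm w^R}^2\le a_R(\bm w^R,\bm w^R)
 \le C_R\sum_{K}h_K^{-2}\norm[0,K]{\bm w^R}^2 .
\end{equation}
This covers both forms used in~\cite{WZ}; see \cite[Lemma~3]{LR}. For
$\bm w\in\bm V$ we have
\begin{equation}\label{eq:embed}
 \norm[0]{\bm w^R}\le Ch\tnorm{\bm w},\qquad
 \norm[L^4]{\bm w}\le C\tnorm{\bm w}.
\end{equation}
The first bound is immediate from \eqref{eq:aR}. The second follows from
the Sobolev inequality for $\bm w^1$ and the local inverse inequality for
$\bm w^R$, since $d/2\le2$:
\[
 \norm[L^4]{\bm w^R}^2\le\sum_K\norm[L^4(K)]{\bm w^R}^2
 \le C\sum_Kh_K^{-d/2}\norm[0,K]{\bm w^R}^2\le C\tnorm{\bm w}^2 .
\]
We use \eqref{eq:c} and \eqref{eq:embed} together without further comment.
As $\nabla\cdot\Uh\subset Q_h$, the space of discrete controls is
\[
 \Zh=\{\wh\in\Uh:b(\wh,\chi_h)=0\ \ \forall\chi_h\in Q_h\}=\Uh\cap\bm W .
\]

The nodal interpolant $I_h$ and the $L^2$ projection $P_h$ onto $Q_h$
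satisfy the standard bounds $\norm[1]{u-I_hu}\le Ch|u|_2$ and
$\norm[0]{p-P_hp}\le Ch|p|_1$ for $u\in H^2\cap H_0^1$ and
$p\in H^1\cap L_0^2$. Let $\Pi_h^R$ be the Raviart--Thomas interpolant and
$\Pi_h\bm v=I_h\bm v+\Pi_h^R(\bm v-I_h\bm v)$. By
\cite[Lemmas~4 and~7]{LR},
\begin{gather}
 \Pi_h\bm v\in\Zh,\qquad \tnorm{\bm v-\Pi_h\bm v}\le Ch|\bm v|_2
 \qquad\forall\bm v\in\Z\cap[H^2(\Omega)]^d,\label{eq:interp}\\
 \norm[0]{\chi_h}\le C\sup_{\bm0\ne\wh\in\Uh}
 \frac{b(\wh,\chi_h)}{\tnorm{\wh}}\qquad\forall\chi_h\in Q_h.
 \label{eq:infsup}
\end{gather}

\subsection{The discrete optimality system}

We write $G_h,T_h,q_h,F_h$ for the objects of Section~\ref{sec:cont} with
$X=S_h$. The method of~\cite{WZ} minimizes
\[
 j_h(\vh)=F_h(\vh)+\frac\gamma2\tnorm{\vh}^2,\qquad\vh\in\Zh .
\]
By \eqref{eq:derivatives}, $j_h'(\vh)$ is the restriction to $\Zh$ of the
functional
\[
 \ell_h(\vh;\wh)=\gamma a_h(\vh,\wh)-c\bigl(\wh;T_h(\vh),q_h(\vh)\bigr),
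 \qquad\wh\in\Uh .
\]
Its norm $\norm[\Zh']{j_h'(\vh)}$ is taken with respect to
$\tnorm{\cdot}$. If $j_h'(\vh)=0$, then $\ell_h(\vh;\cdot)$ vanishes on
the kernel of $b$. So \eqref{eq:infsup} gives a unique discrete pressure
$p_h\in Q_h$ with
\begin{equation}\label{eq:ph}
 b(\wh,p_h)=\ell_h(\vh;\wh)\qquad\forall\wh\in\Uh .
\end{equation}

\subsection{Auxiliary estimates}\label{sec:aux}

We first scale out $\kappa$ and $N=\norm[0]{f}$, as is done for $\kappa$
in \cite[Lemma~4.1]{HHM}. If $N>0$, divide each quantity by the unit shown
below it:
\[
\begin{array}{ccccccc}
 f&\text{velocities}&\text{states}&\text{adjoints}&\text{pressures}
  &\gamma,\ \delta&j,\ j_h\\[2pt]
 N&\kappa&\kappa^{-1}N&\kappa^{-2}N&\kappa^{-3}N^2
  &\kappa^{-4}N^2&\kappa^{-2}N^2
\end{array}
\]
This gives continuous and discrete problems of the same form, on the same
mesh, and preserves Assumption~\ref{ass:ssc} and the value of $M$.
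\emph{In Lemmas~\ref{lem:compare}--\ref{lem:convex} we therefore assume
$\kappa=\norm[0]{f}=1$.} By \eqref{eq:G}, for every $X$ and every
$\bm v\in\bm W$,
\begin{equation}\label{eq:stab}
 \norm[1]{T_X(\bm v)}+\norm[1]{q_X(\bm v)}\le C .
\end{equation}

The first estimate is a form of Strang's first lemma.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\bm v,\bm w\in\bm W$ and $g,g'\in H^{-1}(\Omega)$. If
$u=G(\bm v)g$ is in $H^2(\Omega)$ and $u_h=G_h(\bm w)g'$, then
\[
 \norm[1]{u-u_h}\le Ch(1+\norm[L^4]{\bm v})|u|_2+\norm[-1]{g-g'}
 +C\norm[L^4]{\bm v-\bm w}\norm[1]{u_h}.
\]
\end{lemma}

\begin{proof}
For $\theta=I_hu-u_h\in S_h$, the two equations give
\[
 \norm[1]{\theta}^2=A(\bm v;\theta,\theta)
 =A(\bm v;I_hu-u,\theta)+(g-g',\theta)+c(\bm w-\bm v;u_h,\theta).
\]
Apply \eqref{eq:c}, the bound for $u-I_hu$, and the triangle inequality.
\end{proof}

The next two lemmas use one integration by parts. For
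$\bm u\in[H^2\cap H_0^1]^d$, $\pi\in H^1$ and $\bm w\in\bm V$,
\begin{equation}\label{eq:green}
 (-\Delta\bm u+\nabla\pi,\bm w)
 =a_h(\bm u,\bm w)-b(\bm w,\pi)-(\Delta\bm u,\bm w^R).
\end{equation}
Indeed, $(-\Delta\bm u,\bm w^1)=a_h(\bm u,\bm w)$, and $\bm w$ is an
$H(\operatorname{div})$ field with zero normal trace.

\begin{lemma}[Stokes projection]\label{lem:proj}
For every $\bm d\in\Zh$ there is $\dt\in\Z$ with
\[
 \norm[1]{\dt}\le\tnorm{\bm d},\qquad
 \norm[0]{\bm d-\dt}\le Ch\tnorm{\bm d}.
\]
\end{lemma}

\begin{proof}
Let $\dt$ be the $a_h$-orthogonal projection of $\bm d$ onto the closed
subspace $\Z$ of $\bm V$. This gives the first bound. The field
$\bm g=\bm d-\dt$ is divergence-free and $a_h$-orthogonal to $\Z$, and
$\bm g^R=\bm d^R$. Solve \eqref{eq:stokes} with this force and take
$\bm w=\bm g$ in \eqref{eq:green}. The first two terms on the right
vanish, so
\[
 \norm[0]{\bm g}^2=-(\Delta\bm u,\bm d^R)
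 \le Ch\norm[0]{\bm g}\tnorm{\bm d}.\qedhere
\]
\end{proof}

For any $\vh\in\Zh$, with $T_h=T_h(\vh)$ and $q_h=q_h(\vh)$, put
\[
 E_v=\tnorm{\vbar-\vh},\qquad E_T=\norm[1]{\Tbar-T_h},\qquad
 E_q=\norm[1]{\qbar-q_h}.
\]

\begin{lemma}[Errors at an arbitrary discrete control]\label{lem:errors}
For all $\vh\in\Zh$ and $\wh\in\Uh$,
\begin{gather}
 E_T\le C\bigl(hM|\Tbar|_2+E_v\bigr),\qquad
 E_q\le C\bigl(hM|\qbar|_2+E_T+E_v\bigr),\label{eq:Tq}\\
 |\ell_h(\vh;\wh)-b(\wh,\pbar)|
 \le C\bigl(\gamma E_v+\gamma h|\vbar|_2+E_T+E_q\bigr)\tnorm{\wh}.
 \label{eq:res}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{eq:Tq}, apply Lemma~\ref{lem:compare} with
$(\bm v,\bm w,g,g')$ equal to $(\vbar,\vh,f,f)$ and to
$(-\vbar,-\vh,D\Tbar,DT_h)$, and use \eqref{eq:stab}. Next, testing
\eqref{eq:control} with $\wh$ and using \eqref{eq:green} gives
\begin{align*}
 \ell_h(\vh;\wh)-b(\wh,\pbar)
 ={}&\gamma a_h(\vh-\vbar,\wh)+\gamma(\Delta\vbar,\wh^R)\\
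 &+c(\wh;\Tbar-T_h,\qbar)+c(\wh;T_h,\qbar-q_h).
\end{align*}
By \eqref{eq:embed} and \eqref{eq:stab}, these four terms are bounded, in
order, by the four terms in \eqref{eq:res}.
\end{proof}

\subsection{Local convexity and error estimates}

\begin{lemma}[Convexity near $\vbar$]\label{lem:convex}
Let $\rho>0$, and let $\vh,\wh\in\Zh$ satisfy $\tnorm{\vh-\vbar}\le\rho$
and $\tnorm{\wh-\vbar}\le\rho$. Then
\[
 j_h(\wh)-j_h(\vh)-j_h'(\vh)(\wh-\vh)
 \ge\tfrac12\bigl(m-\Cbar h-C\rho\bigr)\tnorm{\wh-\vh}^2 .
\]
\end{lemma}

\begin{proof}
Write $\bm d=\wh-\vh$, $s=\tnorm{\bm d}$, $T_h=T_h(\vh)$ and
$q_h=q_h(\vh)$. Take $\dt$ from Lemma~\ref{lem:proj} and set
\[
 y=-G_h(\wh)(\bm d\cdot\nabla T_h),\qquad
 z=-G(\vbar)(\dt\cdot\nabla\Tbar).
\]
By Lemma~\ref{lem:expansion}, the left side of the assertion equals
$\frac12\bigl(\gamma s^2+R(\bm d,y,q_h)\bigr)$. By
\eqref{eq:derivatives}, Assumption~\ref{ass:ssc} and $\norm[1]{\dt}\le s$,
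\begin{equation}\label{eq:combination}
 \gamma s^2+R(\dt,z,\qbar)
 \ge\delta\norm[1]{\dt}^2+\gamma\bigl(s^2-\norm[1]{\dt}^2\bigr)\ge ms^2 .
\end{equation}
It remains to show that the two values of $R$ differ by at most
$\varepsilon s^2$. Here and below, $\varepsilon$ stands for a quantity
$\Cbar h+C\rho$ whose constants may change from one occurrence to the next.

Let $(u,u_h)$ be either $(\Tbar,T_h)$ or $(\qbar,q_h)$. Then
$\norm[1]{u-u_h}\le\varepsilon$ by \eqref{eq:Tq}, and $\nabla u\in L^4$ by
Lemma~\ref{lem:reg}. Add and subtract $\bm d\cdot\nabla u$. H\"older's
inequality and Lemma~\ref{lem:proj} give
\begin{equation}\label{eq:key}
 \norm[-1]{\bm d\cdot\nabla u_h-\dt\cdot\nabla u}
 \le Cs\norm[1]{u_h-u}+C\norm[0]{\bm d-\dt}\norm[L^4]{\nabla u}
 \le\varepsilon s .
\end{equation}
We have $\norm[1]{y}+\norm[1]{z}\le Cs$ by \eqref{eq:G} and
\eqref{eq:stab}. Also
$|z|_2\le\Cbar\norm[L^4]{\dt}\norm[L^4]{\nabla\Tbar}\le\Cbar s$ by
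Lemma~\ref{lem:reg}. Hence Lemma~\ref{lem:compare}, with \eqref{eq:key}
for the state, gives
\[
 \norm[1]{y-z}\le\Cbar hs+\varepsilon s+C\rho s\le\varepsilon s .
\]
Finally,
\begin{align*}
 R(\bm d,y,q_h)-R(\dt,z,\qbar)
 ={}&\bigl(D(y+z),y-z\bigr)+2c(\dt;\qbar,y-z)\\
 &+2\bigl(\bm d\cdot\nabla q_h-\dt\cdot\nabla\qbar,\,y\bigr).
\end{align*}
In absolute value, the first two terms are at most
$Cs\norm[1]{y-z}\le\varepsilon s^2$. The third is at most
$\varepsilon s^2$ by \eqref{eq:key} for the adjoint.
\end{proof}

We now return to general $\kappa$ and $f$. As in~\cite{WZ}, let
$\mu=\frac14\min\{\delta,\gamma\}$ and
\begin{gather*}
 \mathcal B_h=\{\wh\in\Zh:\tnorm{\wh-\Pi_h\vbar}\le r\},\\
 \Mres=\bigl(\gamma+\kappa^{-4}\norm[0]{f}^2\bigr)|\vbar|_2
 +\kappa^{-2}M\norm[0]{f}|\Tbar|_2+\kappa^{-1}M\norm[0]{f}|\qbar|_2 .
\end{gather*}

\begin{theorem}[Wang and Zhou]\label{thm:main}
Let $\Omega$ be a bounded convex polygon or polyhedron, let
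$f\in L^2(\Omega)$, and let $\vbar$ satisfy Assumption~\ref{ass:ssc}.
There is $c_0>0$, depending only on $\Omega$, the shape regularity and
$c_R,C_R$, with the following property. For each $r>0$ with
$r\norm[0]{f}^2\le c_0\mu\kappa^5$, there is $h_0>0$ such that for
$h<h_0$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $\vh,\wh\in\mathcal B_h$,
\begin{equation}\label{eq:strong}
 j_h(\wh)\ge j_h(\vh)+j_h'(\vh)(\wh-\vh)+\mu\tnorm{\wh-\vh}^2 .
\end{equation}
\item The functional $j_h$ has a unique minimizer $\vbar_h$ on
$\mathcal B_h$. It is a strict local minimizer on $\Zh$ and the only
stationary point in $\mathcal B_h$.
\item This minimizer satisfies
\begin{gather}
 \tnorm{\vbar_h-\Pi_h\vbar}\le\mu^{-1}\norm[\Zh']{j_h'(\Pi_h\vbar)}
 \le Ch\mu^{-1}\Mres,\label{eq:main1}\\
 \tnorm{\vbar-\vbar_h}\le Ch|\vbar|_2+Ch\mu^{-1}\Mres.\label{eq:main2}
\end{gather}
\end{enumerate}
\end{theorem}

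\begin{proof}
If $f=0$, then $\vbar=\bm0$ and $j_h=\frac\gamma2\tnorm{\cdot}^2$, and all
claims hold with $\vbar_h=\bm0$. Otherwise apply the scaling of
Section~\ref{sec:aux}. The radius $r$ has unit $\kappa$, the constant
$\mu$ has unit $\kappa^{-4}N^2$, and both $\norm[\Zh']{j_h'}$ and $\Mres$
have unit $\kappa^{-3}N^2$. So the statement is invariant, and we may
assume $\kappa=\norm[0]{f}=1$.

Let $1/c_0$ be the constant $C$ of Lemma~\ref{lem:convex}. By
\eqref{eq:interp}, that lemma applies on $\mathcal B_h$ with
$\rho=r+O(h)$. Since $r/c_0\le m/4$, we have $\Cbar h+\rho/c_0\le m/2$ for
small $h$. This proves (i).

The continuous function $j_h$ has a minimizer $\vbar_h$ on the
finite-dimensional closed ball $\mathcal B_h$. Put
$\bm e_h=\vbar_h-\Pi_h\vbar$. Since $j_h(\vbar_h)\le j_h(\Pi_h\vbar)$,
inequality \eqref{eq:strong} gives
\[
 \mu\tnorm{\bm e_h}^2\le-j_h'(\Pi_h\vbar)\bm e_h,
\]
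and the first bound in \eqref{eq:main1} follows. Now use
Lemma~\ref{lem:errors} at $\vh=\Pi_h\vbar$, where $E_v\le Ch|\vbar|_2$.
Since $b(\wh,\pbar)=0$ for $\wh\in\Zh$, we obtain
\[
 \norm[\Zh']{j_h'(\Pi_h\vbar)}
 \le Ch\bigl((\gamma+1)|\vbar|_2+M|\Tbar|_2+M|\qbar|_2\bigr)=Ch\Mres .
\]
This proves \eqref{eq:main1}, and \eqref{eq:main2} follows from
\eqref{eq:interp}.

For small $h$, \eqref{eq:main1} places $\vbar_h$ in the interior of
$\mathcal B_h$, so $j_h'(\vbar_h)=0$. By \eqref{eq:strong}, a stationary
point in $\mathcal B_h$ has strictly smaller cost than every other point
of $\mathcal B_h$. This proves (ii).
\end{proof}

\begin{corollary}[State, adjoint and pressure errors]\label{cor:all}
In the setting of Theorem~\ref{thm:main}, let $E_v,E_T,E_q$ be the errors
at $\vh=\vbar_h$. Let $p_h$ be given by \eqref{eq:ph} and put
$E_p=\norm[0]{\pbar-p_h}$. Then
\begin{align*}
 E_T&\le ChM|\Tbar|_2+C\kappa^{-2}\norm[0]{f}E_v,\\
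 E_q&\le ChM|\qbar|_2+C\kappa^{-1}E_T+C\kappa^{-3}\norm[0]{f}E_v,\\
 E_p&\le Ch|\pbar|_1+C\gamma\bigl(E_v+h|\vbar|_2\bigr)
      +C\norm[0]{f}\bigl(\kappa^{-2}E_T+\kappa^{-1}E_q\bigr).
\end{align*}
In particular, $E_v+E_T+E_q+E_p\le\Cbar h$.
\end{corollary}

\begin{proof}
All errors vanish if $f=0$. Otherwise the three bounds are invariant under
the scaling, so let $\kappa=\norm[0]{f}=1$. The first two are
\eqref{eq:Tq}. From \eqref{eq:ph} and $\nabla\cdot\Uh\subset Q_h$ we get
\[
 b(\wh,p_h-P_h\pbar)=\ell_h(\vbar_h;\wh)-b(\wh,\pbar)
 \qquad\forall\wh\in\Uh .
\]
The third bound now follows from \eqref{eq:infsup}, \eqref{eq:res} and
$\norm[0]{\pbar-P_h\pbar}\le Ch|\pbar|_1$. Substituting \eqref{eq:main2}
into the three bounds in turn gives the last claim.
\end{proof}

\begin{remark}[The choice of radius]
In~\cite{WZ} the radius is specified by a lower bound for $j_h''$. Taking
$\wh=\vh+t\bm d$ in \eqref{eq:strong} and letting $t\to0$ gives
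$j_h''(\vh)[\bm d,\bm d]\ge2\mu\tnorm{\bm d}^2$ in the interior of
$\mathcal B_h$, hence on all of $\mathcal B_h$ by continuity. This
recovers \cite[Lemma~3.18]{WZ}, and our radius has the same form as the
one chosen in its proof.

Conversely, suppose that $r',\mu'>0$ are any fixed constants such that
$j_h''[\bm d,\bm d]\ge\mu'\tnorm{\bm d}^2$ on the ball of radius $r'$
about $\Pi_h\vbar$ for small $h$. By \eqref{eq:main1}, the stationary
point $\vbar_h$ lies in that ball for small $h$. By strong convexity it is
the only minimizer and the only stationary point there, and
\[
 \mu'\tnorm{\bm e_h}^2
 \le\bigl(j_h'(\vbar_h)-j_h'(\Pi_h\vbar)\bigr)\bm e_h
 =-j_h'(\Pi_h\vbar)\bm e_h .
\]
So (ii) and (iii) also hold with $r',\mu'$ in place of $r,\mu$.
\end{remark}

\section*{Conclusion}

On convex polygons and polyhedra, and under the second-order sufficient
condition, the local convergence theorem of Wang and Zhou follows from one
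estimate of an exact Taylor remainder and one residual bound. The Stokes
projection carries the second-order condition to the nonconforming control
space with a loss of order $h$. The element enters through a few
properties only: exact incompressibility, the bounds \eqref{eq:embed}, the
identity \eqref{eq:green}, interpolation, and inf--sup stability.
Convexity of the domain enters through $H^2$ regularity; nonconvex domains
are not treated here.

\begin{thebibliography}{99}
\small

\bibitem{ABK}
M.~S. Aronna, J.~F. Bonnans, and A.~Kr\"oner,
\emph{Optimal control of infinite dimensional bilinear systems:
application to the heat and wave equations},
Math. Program., 168 (2018), pp.~717--757.
Numbering as in arXiv:1602.06469.

\bibitem{CT}
E.~Casas and F.~Tr\"oltzsch,
\emph{A general theorem on error estimates with application to a
quasilinear elliptic optimal control problem},
Comput. Optim. Appl., 53 (2012), pp.~173--206.

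\bibitem{Dauge}
M.~Dauge,
\emph{Stationary Stokes and Navier--Stokes systems on two- or
three-dimensional domains with corners. Part I: Linearized equations},
SIAM J. Math. Anal., 20 (1989), pp.~74--97.

\bibitem{Grisvard}
P.~Grisvard,
\emph{Elliptic Problems in Nonsmooth Domains}, Pitman, Boston, 1985.

\bibitem{HHM}
C.~He, W.~Hu, and L.~Mu,
\emph{Optimal control of convection-cooling and numerical implementation},
Comput. Math. Appl., 92 (2021), pp.~48--61.
Numbering as in arXiv:2009.01936.

\bibitem{KO}
R.~B. Kellogg and J.~E. Osborn,
\emph{A regularity result for the Stokes problem in a convex polygon},
J. Funct. Anal., 21 (1976), pp.~397--431.

\bibitem{KV}
A.~Kr\"oner and B.~Vexler,
\emph{A priori error estimates for elliptic optimal control problems with
a bilinear state equation},
J. Comput. Appl. Math., 230 (2009), pp.~781--802.

\bibitem{LR}
X.~Li and H.~Rui,
\emph{A low-order divergence-free $H(\mathrm{div})$-conforming finite
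element method for Stokes flows},
IMA J. Numer. Anal., 42 (2022), pp.~3711--3734.
Numbering as in arXiv:2012.01689.

\bibitem{LMN}
A.~Linke, C.~Merdon, and M.~Neilan,
\emph{Pressure-robustness in quasi-optimal a priori estimates for the
Stokes problem},
Electron. Trans. Numer. Anal., 52 (2020), pp.~281--294.
Numbering as in arXiv:1906.03009.

\bibitem{Schatz}
A.~H. Schatz,
\emph{An observation concerning Ritz--Galerkin methods with indefinite
bilinear forms},
Math. Comp., 28 (1974), pp.~959--962.

\bibitem{WZ}
T.~Wang and Z.~Zhou,
\emph{A divergence-free finite element discretization of a
convection-cooling optimal control problem},
arXiv:2611.22616, 2026.

\end{thebibliography}
\end{document}
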